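\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bcT}{\boldsymbol{\mathcal{T}}}
\newcommand{\bcI}{\boldsymbol{\mathcal{I}}}
\newcommand{\sM}{\mathscr{M}}

\title{The sharp mesh threshold for norm convergence of discrete Helmholtz impedance-to-impedance maps on strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
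Gong, Graham and Spence analysed the Optimised Restricted Additive Schwarz (ORAS) method on 2-d strip decompositions by proving that finite element impedance-to-impedance maps converge in norm. At high frequency their estimate needs $hk^3\to0$. One might expect that, for elements of degree $p$, it is enough for the pollution parameter $\eps=h^{2p}k^{2p+1}$ to tend to zero. We show that this is false and find the correct condition. Fix the geometry and $p$, let $k$ be large, and let $\eps$ be below a fixed constant. Then, up to a negative power of $k$, the largest error of the discrete maps over a fixed class of quasiuniform meshes lies between $c(k^{c\eps^2}-1)^{1/2}$ and $C(k^{C\eps^2}-1)^{1/2}$. In this range the worst-case error therefore vanishes as $k\to\infty$ if and only if $h^{2p}k^{2p+1}\sqrt{\log k}\to0$. For fixed $\eps$, however small, there are $k$-dependent meshes on which the norms of the discrete maps grow like a power of $k$, while the exact maps stay bounded. For two strips the same growth occurs, in the impedance norm, for any fixed power of the ORAS error propagation operator, when $\eps$ is small depending on the power. The meshes are local refinements of a uniform mesh, arranged so that the pollution error acts as a cascade of diffraction gratings.
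\end{abstract}

\section{Introduction}

The ORAS method solves a finite element Helmholtz system by solving impedance problems on overlapping subdomains in parallel and gluing the results with a partition of unity. When the subdomains are strips, each step acts on the impedance data of the error through \emph{discrete impedance-to-impedance maps}. Gong, Graham and Spence \cite{GGS} proved that these maps converge in the $L^2$ operator norm as the mesh size $h$ tends to zero. They deduced that the norm of each power of the ORAS error propagation operator converges to its value at the PDE level.

In high-frequency computations, $h$ is tied to the wavenumber $k$, usually by keeping
\begin{equation}\label{eq:eps}
\eps:=h^{2p}k^{2p+1}
\end{equation}
small, where $p$ is the polynomial degree. This paper determines how far the results of \cite{GGS} extend into that regime. They extend to within a factor $\sqrt{\log k}$ of it and, on general quasiuniform meshes, no further.

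\subsection{The impedance-to-impedance maps and their discretisation}

Fix $p\ge1$ and $0<\delta<L$. Write $\bx=(x,y)$ and set
\begin{gather*}
\Omega=(0,L)\times(0,1),\qquad \Gamma^-=\{0\}\times(0,1),\qquad \Gamma_\delta=\{\delta\}\times(0,1),\\
D_+=(0,\delta)\times(0,1),\qquad D_-=(\delta,L)\times(0,1).
\end{gather*}
Here $\Omega$ represents one strip, and $\Gamma_\delta$ a side of a neighbouring strip. Let $\sM(h)$ be the set of conforming triangulations $T^h$ that resolve $\Gamma_\delta$ and whose triangles have diameter at most $h$ and inradius at least $h/50$. Let $V$ be the space of continuous piecewise polynomials of degree $\le p$ on $T^h$, and $\Pi$ the nodal interpolant.

All pairings are bilinear: $(u,v)=\int_\Omega uv$ and $\langle u,v\rangle_\Gamma=\int_\Gamma uv$. Since $V$ is closed under conjugation, this does not change any Galerkin solution. Put
\[
a_D(u,v)=\int_D(\nabla u\cdot\nabla v-k^2uv)-\ri k\int_{\partial D}uv,\qquad a=a_\Omega,\qquad \imp_\pm u=(\pm\partial_x-\ri k)u|_{\Gamma_\delta}.
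\]
For $g\in L^2(\Gamma^-)$, let $u\in H^1(\Omega)$ and $u_h\in V$ solve
\begin{equation}\label{eq:problem}
a(u,v)=\langle g,v\rangle_{\Gamma^-}\quad(v\in H^1(\Omega)),\qquad a(u_h,v_h)=\langle g,v_h\rangle_{\Gamma^-}\quad(v_h\in V).
\end{equation}
The exact maps are $\cI_\pm g=\imp_\pm u$. The discrete maps $\cI^h_\pm g\in V|_{\Gamma_\delta}$ are defined by
\begin{equation}\label{eq:Ih}
\langle\cI_\pm^hg,\psi\rangle_{\Gamma_\delta}=a_{D_\pm}(u_h,\widehat\psi)\qquad\text{for all }\psi\in V|_{\Gamma_\delta},
\end{equation}
where $\widehat\psi\in V$ extends $\psi$ by zero at all other nodes. This is \cite[Definitions 4.6 and 5.3]{GGS}; the additional term there vanishes for small $h$ by \eqref{eq:problem}. Norms of these maps are taken from $L^2(\Gamma^-)$ to $L^2(\Gamma_\delta)$.

By a \emph{strip decomposition} we mean a cover of a rectangle of height one by finitely many vertical strips, in which each interior side lies inside the neighbouring strip and away from all the others. In this context meshes in $\sM(h)$ resolve all the sides. Let $\bcT_h$ and $\bcT$ be the error propagation operators of ORAS and of the parallel Schwarz method at the PDE level. They act on vectors of local homogeneous solutions with zero impedance data on the outer boundary. The \emph{impedance norm} of such a vector is the $L^2$ norm of its impedance data on the interior sides. All we need about these operators is that, by \cite[Lemmas 4.14 and 4.15]{GGS},
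\begin{equation}\label{eq:TI}
\|\bcT_h^n\|=\|(\bcI^h)^n\|,\qquad \|\bcT^n\|=\|\bcI^n\|.
\end{equation}
Here $\bcI$ is the block operator that sends the data on the interior sides of each strip to the resulting data on the sides of its neighbours. Its nonzero entries are maps $\cI_\pm$, up to translation and reflection. The operator $\bcI^h$ is built in the same way from the maps $\cI^h_\pm$.

\subsection{Related previous work}

The description of the parallel Schwarz method by impedance-to-impedance maps is due to \cite{GGGLS}. Lafontaine and Spence \cite{LS} studied the exact maps as $k\to\infty$, in models with outgoing conditions on the horizontal sides. For the discrete maps, \cite[Theorem 5.5]{GGS} gives
\begin{equation}\label{eq:old}
\|\cI_\pm-\cI_\pm^h\|\le C(h^{1/2}k+hk^3)
\end{equation}
when $h^{1/2}k$ is small, on shape-regular meshes that are quasiuniform along $\Gamma_\delta$. We are not aware of a published improvement of \eqref{eq:old}, or of a published lower bound. In the recent Maxwell version of the theory \cite{CGSY}, convergence of the discrete maps is an assumption.

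The role of $\eps$ in volume norms is well understood. For nontrapping problems with suitable regularity, smallness of $\eps$ gives well-posedness and a small relative error for $k$-oscillatory data \cite{DW,GS}. Averseng, Galkowski and Spence \cite{AGS} describe how the error propagates between regions of fixed size. The effect found here involves about $\log k$ different scales shrinking onto $\Gamma_\delta$. It is caused by waves almost tangent to $\Gamma_\delta$, which are also responsible for the loss of $k^{1/4}$ in restriction estimates for eigenfunctions \cite{BGT}. Chaumont-Frelet and Sauter \cite{CS} construct meshes on which the Galerkin matrix is singular; in contrast, all our discrete problems are well-posed.

\subsection{The main results}

\begin{theorem}[Worst-case error of the discrete maps]\label{thm:main}
There exist $\eps_0,k_0,\gamma,c,C>0$, depending only on $p$, $L$ and $\delta$, with the following property. If $k\ge k_0$ and $\eps\le\eps_0$, then $\|\cI_\pm\|\le C$, the discrete problem \eqref{eq:problem} is uniquely solvable on every mesh in $\sM(h)$, and, for each sign,
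\[
c\big(k^{c\eps^2}-1\big)^{1/2}-Ck^{-\gamma}\ \le\ \sup_{T^h\in\sM(h)}\|\cI_\pm-\cI_\pm^h\|\ \le\ C\big(k^{C\eps^2}-1\big)^{1/2}+Ck^{-\gamma}.
\]
\end{theorem}

Let $k\to\infty$ with $\eps\le\eps_0$. The worst-case error then tends to zero if and only if
\begin{equation}\label{eq:threshold}
h^{2p}k^{2p+1}\sqrt{\log k}\to0,
\end{equation}
and it is bounded if and only if this quantity is bounded. Thus the requirement $h\ll k^{-3}$ from \eqref{eq:old} is replaced by $h\ll k^{-1-1/(2p)}(\log k)^{-1/(4p)}$, which cannot be weakened. For fixed $\eps$ the worst-case error grows algebraically in $k$, with an exponent of exact order $\eps^2$.

\begin{theorem}[Powers of the ORAS error propagation operator]\label{thm:oras}
Fix $p$, a strip decomposition and an integer $n\ge1$. There exist $\eps_0,k_0,\gamma,c,C>0$, depending on these data, such that the following hold in the impedance norm when $k\ge k_0$ and $\eps\le\eps_0$.

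(i) $\|\bcT^n\|\le C$ and, on every mesh in $\sM(h)$,
\[
\big|\,\|\bcT_h^n\|-\|\bcT^n\|\,\big|\le C\big(k^{C\eps^2}-1\big)^{1/2}+Ck^{-\gamma}.
\]

(ii) If there are two strips, then $\|\bcT_h^n\|\ge ck^{c\eps^2}-C$ on some mesh in $\sM(h)$.
\end{theorem}

So a bound $\|\bcT^n\|\le C_*<1$ that is uniform in $k$ passes to ORAS, with any larger constant, under \eqref{eq:threshold}. On the other hand, already for two strips, no condition of the form $\eps\le\mathrm{const}$ keeps $\|\bcT_h^n\|$ bounded. The proofs have three parts.

\medskip
\noindent$\bullet$ We construct a weight, concentrated at $\Gamma_\delta$ and depending on a parameter $\sigma$, in which the Helmholtz solution operator loses only a factor $\sigma^{-1/2}$ (Corollary \ref{cor:weighted}). An error analysis with $\sigma\sim\eps^2+1/\log k$ gives the upper bound. Combining a weight with an elliptic projection is an idea from \cite{GGS}, and the use of smoothing operators to reach the power $(hk)^{2p}$ is modelled on \cite{DW,GS}.

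\medskip
\noindent$\bullet$ Refining selected patches of a uniform mesh once, we make the finite element method imitate a perturbed Helmholtz equation with a prescribed coefficient (Lemma \ref{lem:hom}). This uses periodic correctors, as in homogenisation and in the study of superconvergence \cite{BSUG}.

\medskip
\noindent$\bullet$ We choose the coefficient to be a family of gratings that transfer energy between beams ever closer to tangency (Proposition \ref{prop:beams}). A single grating is described by coupled-wave equations \cite{Ko} and produces a beam of relative amplitude about $\eps$. A product of Salem--Zygmund type \cite{SZ} lets $N$ beams feed one new beam through a bounded coefficient, giving relative amplitude about $\eps\sqrt N$. The amplitude therefore doubles after about $\eps^{-2}$ scales, and about $\log k$ scales are available.

\medskip
The lower bounds use meshes designed for the given $k$, and we make no such claim for uniform meshes. They concern norms of fixed powers, and do not show that ORAS or GMRES fails to converge. The constants are not optimised. Because of the term $k^{-\gamma}$, Theorem \ref{thm:main} does not replace \eqref{eq:old} when $h\to0$ with $k$ fixed.

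\medskip
\noindent\textbf{Organisation of the paper.} \S\ref{sec:pde} contains the estimates at the PDE level and \S\ref{sec:upper} the upper bound. \S\ref{sec:mesh} constructs the meshes, \S\ref{sec:lower} proves the lower bound, and \S\ref{sec:oras} proves Theorem \ref{thm:oras}.

\section{Weighted estimates at the PDE level}\label{sec:pde}

The constants hidden in $\lesssim$, $\sim$ and $O(\cdot)$ do not depend on $h$, $k$, the mesh, or the parameter $\sigma$ below. Throughout, $k$ is sufficiently large and $\eps\le\eps_0\le1$. We put $\tau=hk$, so that $\eps=k\tau^{2p}$ and $\tau\le k^{-1/(2p)}$. For a weight $\omega$, let
\[
\|v\|_{j,\omega}^2=\sum_{|\alpha|\le j}k^{-2|\alpha|}\|\omega\,\partial^\alpha v\|_{L^2(\Omega)}^2 .
\]
We write $\|v\|_{j,S}$ when $\omega$ is the indicator function of $S$. An unadorned norm of a function is its $L^2$ norm.

We use two known facts. First, by \cite[Proposition 8.1.4]{Me}, the solution of
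\begin{equation}\label{eq:fg}
a(u,v)=(f,v)+\langle g,v\rangle_{\Gamma^-}\qquad(v\in H^1(\Omega))
\end{equation}
satisfies
\begin{equation}\label{eq:melenk}
k\|u\|_{1,\Omega}\lesssim\|f\|+\|g\|.
\end{equation}
Second, if $v\in H^1(\Omega)$, $\Delta v\in L^2(\Omega)$ and $\partial_nv=\ri kv$ on $\partial\Omega$, then $v\in H^2(\Omega)$ and
\begin{equation}\label{eq:H2}
\|v\|_{2,\Omega}\lesssim k^{-2}\|\Delta v\|+\|v\|_{1,\Omega}.
\end{equation}
This is $H^2$ regularity for the Neumann problem on a convex polygon; see \cite[Chapter 4]{Gr} and the proof of \cite[Lemma 2.12]{GaGrSp}. Finally, $A_y$ denotes $-\partial_y^2$ on $(0,1)$ with the condition $\partial_nv=\ri kv$ at both ends.

\subsection{Traces on an interior interface}

\begin{lemma}\label{lem:trace}
Fix $d>0$. If $u$ solves \eqref{eq:fg} and $d\le x_0\le L-d$, then
\[
\|\partial_xu(x_0,\cdot)\|^2+k^2\|u(x_0,\cdot)\|^2\lesssim \mathcal N^2:=\|g\|^2+\int_\Omega\frac{|f|^2}{|x-x_0|+k^{-1/2}}.
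\]
In particular, $\|\cI_\pm\|\lesssim1$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(0,L)$ equal to one on $[d/2,L-d/2]$. Extend $v=\chi(x)u$ by zero to $\mathbb R\times(0,1)$, and translate so that $x_0=0$. Then $v\in H^2$ by \eqref{eq:H2}, and
\[
-\partial_x^2v+(A_y-k^2)v=F:=\chi f-2\chi'\partial_xu-\chi''u.
\]
By \eqref{eq:melenk}, $\int|F|^2/(|x|+k^{-1/2})\lesssim\mathcal N^2$. Hence also $\int\|F(x,\cdot)\|\,dx\lesssim\mathcal N$.

\emph{The normal derivative.} The operator $\ri(A_y-k^2)$ is m-accretive. It therefore has a square root with numerical range in $|\arg z|\le\pi/4$ \cite[Theorem V.3.35]{Ka}. Multiplying this root by $e^{-\ri\pi/4}$ gives an accretive operator $B$ with $B^2=A_y-k^2$. After mollification in $x$, the functions $v_\pm=\partial_xv\pm Bv$ have compact support and satisfy $\partial_xv_\pm\mp Bv_\pm=-F$. Accretivity gives $\|v_-(x)\|\le\int_{-\infty}^x\|F\|$ and $\|v_+(x)\|\le\int_x^\infty\|F\|$. Thus $\sup_x\|\partial_xv(x,\cdot)\|\lesssim\mathcal N$.

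\emph{Reduction to low frequencies.} Let $\widehat v(\xi,y)$ be the Fourier transform in $x$. Take $\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\varphi(0)=1$, and let $v^\flat$ have transform $\varphi(\xi/k)\widehat v$. Since $v^\flat$ is an average of translates of $v$ on the scale $1/k$, the previous step gives $k\|(v-v^\flat)(0,\cdot)\|\lesssim\mathcal N$.

\emph{Low frequencies.} For $|\xi|\le k/2$ put $\lambda=(k^2-\xi^2)^{1/2}$ and $\varrho=(\lambda-k)/(\lambda+k)$, so that $|\varrho|<1/13$. Extend $F$ to be even and $2$-periodic in $y$. The method of images gives
\[
\widehat v(\xi,y)=\frac{\ri}{2\lambda}\sum_{n\in\mathbb Z}\varrho^{|n|}\int_n^{n+1}e^{\ri\lambda|y-t|}\widehat F(\xi,t)\,dt .
\]
Consider the part of the $n$th term with $t<y$; the part with $t>y$ is symmetric. Let $\widetilde F_n(x,\eta)$ be the Fourier transform in $t$ of $e^{-t}F(x,t)1_{n<t<n+1}$. Write $e^{\ri\lambda(y-t)}=e^ye^{(\ri\lambda-1)(y-t)}e^{-t}$. The contribution to $v^\flat(0,y)$ is then $e^y$ times a function whose Fourier transform at $\eta$ is a fixed multiple of
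\[
\int\check m(-x)\widetilde F_n(x,\eta)\,dx,\qquad\text{where}\quad m(\xi)=\frac{\varphi(\xi/k)\,\varrho^{|n|}}{\lambda\,(1+\ri(\eta-\lambda))}.
\]
We have $\int|x||\check m|^2\lesssim\|m\|\|m'\|$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the $L^2(0,1)$ norm of the contribution is
\begin{equation}\label{eq:contribution}
\lesssim e^{|n|}\mathcal N\,\sup_\eta\big(\|m\|\|m'\|+k^{-1/2}\|m\|^2\big)^{1/2}.
\end{equation}
Put $s=k-\lambda$, $s_0=k-\eta$ and $\langle s\rangle=1+|s|$. Since $|ds/d\xi|\sim(s/k)^{1/2}$,
\begin{align*}
100^{|n|}\|m\|^2&\lesssim k^{-3/2}\int_0^\infty s^{-1/2}\langle s-s_0\rangle^{-2}ds\lesssim k^{-3/2}\langle s_0\rangle^{-1/2},\\
100^{|n|}\|m'\|^2&\lesssim k^{-7/2}+k^{-5/2}\int_0^\infty s^{1/2}\langle s-s_0\rangle^{-4}ds\lesssim k^{-5/2}\langle s_0\rangle^{1/2}.
\end{align*}
So \eqref{eq:contribution} is $\lesssim(e/10)^{|n|}\mathcal N/k$, and we can sum over $n$.
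\end{proof}

\subsection{The weight}

Let $\kappa\in(0,\frac12]$ be the constant fixed in Lemma \ref{lem:elliptic} below. For $1/\log k\le\sigma\le\frac12$, define
\[
r(x)=|x-\delta|+k^{-1/2},\qquad w(x)^2=\sigma r(x)^{\sigma-1}+k^{1-\sigma/2}e^{-\kappa k|x-\delta|}.
\]
Then
\begin{equation}\label{eq:w}
|w'|\le\kappa kw,\qquad\int_0^Lw^2\,dx\lesssim1,\qquad w^2\lesssim k,\qquad w^2\gtrsim k^{1-\sigma/2}\ \text{ for }|x-\delta|\le2/k .
\end{equation}
Also, $w^2\lesssim\sigma$ outside any fixed neighbourhood of $\delta$.

\begin{corollary}\label{cor:weighted}
The solution of \eqref{eq:fg} satisfies $k\|u\|_{0,w}\lesssim\sigma^{-1/2}\|f\|_{0,w}+\|g\|$.
\end{corollary}

\begin{proof}
Let $d=\frac12\min(\delta,L-\delta)$. If $f=0$, use Lemma \ref{lem:trace} for $|x-\delta|\le d$ and \eqref{eq:melenk} elsewhere. Now let $g=0$. We claim that
\begin{equation}\label{eq:average}
\frac{k^2}{t}\int_{\{r<t\}}|u|^2\lesssim\int_\Omega\frac{|f|^2}{r+t}\qquad\text{for all }t>0.
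\end{equation}
For $t\ge d$ this follows from \eqref{eq:melenk}. For $t<d$, apply \eqref{eq:melenk} to the part of $f$ in $\{r<2t\}$ and Lemma \ref{lem:trace} to the rest. In the latter case $|x-x_0|\ge(r(x)+t)/3$ whenever $r(x_0)<t$, which gives \eqref{eq:average}.

Multiply \eqref{eq:average} by $t^{\sigma-1}$ and integrate over $t$. Since $\int_0^\infty t^{\sigma-1}(r+t)^{-1}dt=\pi r^{\sigma-1}/\sin\pi\sigma$, we obtain
\[
k^2\int_\Omega r^{\sigma-1}|u|^2\lesssim\sigma^{-1}\int_\Omega r^{\sigma-1}|f|^2 .
\]
For the second term of $w^2$, use Lemma \ref{lem:trace} where $|x-\delta|\le k^{-1/2}$ and \eqref{eq:melenk} elsewhere. This gives
\[
k^2\int_\Omega k^{1-\sigma/2}e^{-\kappa k|x-\delta|}|u|^2\lesssim k^{-\sigma/2}\int_\Omega r^{-1}|f|^2\le\int_\Omega r^{\sigma-1}|f|^2\le\sigma^{-1}\|f\|_{0,w}^2.\qedhere
\]
\end{proof}

\section{Proof of the upper bound via weighted error analysis}\label{sec:upper}

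\subsection{The elliptic projection}

Let $b(u,v)=a(u,v)+2k^2(u,v)$. Define $K,G:L^2(\Omega)\to H^1(\Omega)$ and $\cP_h:H^1(\Omega)\to V$ by
\[
b(Kf,v)=a(Gf,v)=2k^2(f,v)\quad(v\in H^1(\Omega)),\qquad b(u-\cP_hu,v_h)=0\quad(v_h\in V),
\]
and put $E=1-\cP_h$. Both $K$ and $G$ are symmetric for $(\cdot,\cdot)$, and $G=K+KG=K+GK$. Together with Corollary \ref{cor:weighted}, this gives
\begin{equation}\label{eq:G}
G=\sum_{j=1}^{2p}K^j+K^pGK^p,\qquad\|Gf\|_{0,w}\lesssim k\sigma^{-1/2}\|f\|_{0,w}.
\end{equation}

\begin{lemma}\label{lem:elliptic}
There exists $\kappa\in(0,\frac12]$ such that the following hold for every mesh in $\sM(h)$ and every positive Lipschitz function $\omega(x)$ with $|\omega'|\le\kappa k\omega$.

(i) $\|\omega v\|_{L^2(\partial\Omega)}^2\lesssim k\|v\|_{0,\omega}\|v\|_{1,\omega}$, and $\sup_v|b(u,v)|/\|v\|_{1,1/\omega}\sim k^2\|u\|_{1,\omega}$. If $u\in V$, the supremum may be restricted to $v\in V$.

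(ii) $\|K^jf\|_{2j,\omega}\lesssim\|f\|_{0,\omega}$ for each fixed $j\ge1$.

(iii) $\|Ev\|_{1,\omega}\lesssim\tau^j\|v\|_{j+1,\omega}$ for $0\le j\le p$.

(iv) $\|Ev\|_{0,\omega}\lesssim\tau\|Ev\|_{1,\omega}$ and $\|K^pEv\|_{0,\omega}\lesssim\tau^p\|Ev\|_{1,\omega}$.
\end{lemma}

\begin{proof}
(i) The first bound is the multiplicative trace inequality for $\omega v$, and it implies the upper bound for $b$. For the lower bound, note that $\Re b(u,\omega^2\bar u)\ge(1-\kappa)k^2\|u\|_{1,\omega}^2$ and $\|\omega^2\bar u\|_{1,1/\omega}\lesssim\|u\|_{1,\omega}$. If $u\in V$, test with $\Pi(\omega^2\bar u)$ instead. On a triangle where $\omega$ takes the value $\omega_0$, we have $(1-\Pi)(\omega^2\bar u)=(1-\Pi)((\omega^2-\omega_0^2)\bar u)$. Inverse estimates and the $W^{1,\infty}$ stability of $\Pi$ give $\|(1-\Pi)(\omega^2\bar u)\|_{1,1/\omega}\lesssim\kappa\|u\|_{0,\omega}$, with a constant independent of $\kappa$. This error is absorbed if $\kappa$ is small.

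(ii) Part (i) gives $\|Kf\|_{1,\omega}\lesssim\|f\|_{0,\omega}$. Extend $\omega$ evenly across $0$ and $L$, and mollify it on the scale $1/k$ with an even kernel. The result satisfies $\widetilde\omega\sim\omega$, $|\widetilde\omega^{(j)}|\lesssim k^j\omega$ and $\widetilde\omega'(0)=\widetilde\omega'(L)=0$. So \eqref{eq:H2} applies to $\widetilde\omega Kf$, which proves the case $j=1$.

The operator $Y=(A_y+k^2)^{-1}$ is symmetric and commutes with $\partial_x$ and with traces on the vertical sides. Hence $b(Yu,v)=b(u,Yv)$, and so $KY=YK$. Since $Kf$ is in the range of $Y$, it follows that $\partial_y^2K^jf=K^{j-1}\partial_y^2Kf$. The equation $\Delta Kf=k^2Kf-2k^2f$ gives the same identity for $\partial_x^2$. Every derivative of order at least three contains $\partial_x^2$ or $\partial_y^2$, so (ii) follows by induction.

(iii) By (i), $\cP_h$ is bounded, and hence quasioptimal, in $\|\cdot\|_{1,\omega}$. Now use elementwise interpolation estimates.

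(iv) Use $2k^2(K^jEv,f)=b(Ev,EK^{j+1}f)$ with $j=0$ and $j=p$, and apply (ii) and (iii) with the weight $1/\omega$.
\end{proof}

\subsection{Comparison with an approximate solution}

From now on
\[
\sigma=C_1\eps^2+1/\log k,
\]
where $C_1$ is fixed in the next proof and $C_1\eps_0^2\le\frac14$. The following result is used for both bounds in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:compare}
The discrete problem \eqref{eq:problem} is uniquely solvable on every mesh in $\sM(h)$. Suppose that $U\in H^1(\Omega)$ and $F\in L^2(\Omega)$ satisfy $a(U,v)=2k^2(F,v)+\langle g,v\rangle_{\Gamma^-}$ for all $v\in H^1(\Omega)$. Put $f=F+EU$ and
\[
\cR=\|GK^pf\|_{0,w}+(1+k\sigma^{-1/2}\tau^{p+1})\|f\|_{0,w}+\tau^{-1/2}\|EU\|_{1,w}+\tau^{1/2}\|U\|_{1,w}.
\]
Then $\|\cI_\pm^hg-\imp_\pm U\|\lesssim k^{1+\sigma/4}\cR$.
\end{proposition}

\begin{proof}
Let $u_h$ be any discrete solution. Define the iterated Galerkin solution $\widetilde u$ (cf.\ \cite{Sl}) by $b(\widetilde u,v)=\langle g,v\rangle_{\Gamma^-}+2k^2(u_h,v)$ for all $v\in H^1(\Omega)$. Then $u_h=\cP_h\widetilde u$, and $z=U-\widetilde u$ satisfies
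\[
z=G(f-Ez),\qquad U-u_h=z+EU-Ez .
\]
By \eqref{eq:G}, $z=\sum_{j=1}^{2p}K^j(f-Ez)+K^pv$, where $v=GK^p(f-Ez)$. Lemma \ref{lem:elliptic} gives
\[
\|Ez\|_{1,w}\lesssim\tau\|f\|_{0,w}+\tau\|Ez\|_{0,w}+\tau^p\|v\|_{0,w},
\]
and the middle term can be absorbed. By \eqref{eq:G} and Lemma \ref{lem:elliptic}(iv),
\[
\|v\|_{0,w}\le\|GK^pf\|_{0,w}+Ck\sigma^{-1/2}\tau^p\|Ez\|_{1,w}\le C\cR+C\eps\sigma^{-1/2}\|v\|_{0,w}.
\]
Since $\eps\sigma^{-1/2}\le C_1^{-1/2}$, the last term is absorbed if $C_1$ is large. Therefore
\begin{equation}\label{eq:z}
\|Ez\|_{1,w}\lesssim\tau\cR,\qquad\|z\|_{2,w}\lesssim\cR .
\end{equation}
Taking $g$, $U$ and $F$ to be zero gives $u_h=0$, which proves unique solvability.

Let $S_t=\Omega\cap\{|x-\delta|<t\}$. Applying \eqref{eq:H2} after a cutoff in $x$ gives $\|U\|_{2,S_{1/k}}\lesssim\|U\|_{1,S_{2/k}}+\|F\|_{0,S_{2/k}}$. By Green's formula and \eqref{eq:Ih},
\[
\langle\cI^h_\pm g-\imp_\pm U,\psi\rangle_{\Gamma_\delta}=a_{D_\pm}(u_h-U,\widehat\psi)+2k^2\int_{D_\pm}F\widehat\psi .
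\]
As in \cite[Lemma 5.6]{GGS}, $\widehat\psi$ is supported in $\overline{S_h}$, with $\|\widehat\psi\|+h\|\nabla\widehat\psi\|\lesssim h^{1/2}\|\psi\|$. The boundary terms of $a_{D_\pm}$ are estimated by the elementwise trace inequality. By Cl\'ement interpolation, the $L^2$ distance from $\imp_\pm U$ to $V|_{\Gamma_\delta}$ is $\lesssim h^{1/2}k^2\|U\|_{2,S_{1/k}}$. Thus
\[
k^{-1}\|\cI^h_\pm g-\imp_\pm U\|\lesssim h^{-1/2}\|z+EU-Ez\|_{1,S_h}+h^{1/2}k\big(\|U\|_{1,S_{2/k}}+\|F\|_{0,S_{2/k}}\big).
\]
The one-dimensional Sobolev inequality gives $\|z\|_{1,S_h}\lesssim\tau^{1/2}\|z\|_{2,S_{1/k}}$. By \eqref{eq:w}, $\|\cdot\|_{j,S_{2/k}}\lesssim k^{\sigma/4-1/2}\|\cdot\|_{j,w}$. The result now follows from \eqref{eq:z}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Normalise $\|g\|=k$, so that $\|u\|_{0,w}\lesssim1$ by Corollary \ref{cor:weighted}. Define $u_0$ by $b(u_0,v)=\langle g,v\rangle_{\Gamma^-}$. Since $w(0)^2\lesssim\sigma$, Lemma \ref{lem:elliptic}(i) gives
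\[
|\langle g,v\rangle_{\Gamma^-}|\lesssim\sigma^{1/2}k^{3/2}\|v\|_{0,1/w}^{1/2}\|v\|_{1,1/w}^{1/2},
\]
and hence $\|u_0\|_{1,w}\lesssim(\sigma/k)^{1/2}$. Also $b(Eu_0,v)=\langle g,Ev\rangle_{\Gamma^-}$, so parts (iii) and (iv) give $\|Eu_0\|_{1,w}\lesssim(\sigma\tau/k)^{1/2}$. From $u=u_0+Ku$ we get $u=\sum_{j=0}^{p-1}K^ju_0+K^pu$, and therefore
\[
\|u\|_{1,w}\lesssim1,\qquad\|Eu\|_{1,w}\lesssim\tau^p+(\sigma\tau/k)^{1/2}.
\]
Apply Proposition \ref{prop:compare} with $U=u$ and $F=0$. Then
\[
\cR\lesssim(k\sigma^{-1/2}\tau^p+\tau^{-1/2})\|Eu\|_{1,w}+\tau^{1/2}\lesssim\eps\sigma^{-1/2}+\tau^{1/2}+k^{-1/2}.
\]
Consequently
\begin{equation}\label{eq:upper}
\|\cI_\pm-\cI_\pm^h\|\lesssim k^{C_1\eps^2/4}\big(\eps\sqrt{\log k}+k^{-1/(4p)}\big).
\end{equation}
To obtain the stated form, put $X=\eps^2\log k$ and use, for $t\ge0$, the inequalities $Xe^{tX}\le e^{(t+1)X}-1$ and $e^{tX}\le1+(e^{2tX}-1)^{1/2}$.
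\end{proof}

\section{Meshes with a prescribed pollution coefficient}\label{sec:mesh}

\subsection{The effective operator}

Let $T_*$ be the triangulation of $\mathbb R^2$ obtained by cutting a square grid of spacing $1/3$ along parallel diagonals. If $P$ is a polynomial of degree $\le p+1$, then $P-\Pi P$ is periodic on $T_*$, because translation changes $P$ by a polynomial of degree $\le p$. Put $\psi_P=P-\Pi P-\pi_P$, where $\pi_P$ is the periodic finite element function of mean zero that minimises the mean of $|\nabla\psi_P|^2$. Summing the translates of a test function shows that
\begin{equation}\label{eq:orth}
\int\nabla\psi_P\cdot\nabla v_h=0\quad\text{for all compactly supported finite element functions }v_h .
\end{equation}
Define a real symmetric array $Q_{\alpha\alpha'}$, with $|\alpha|=|\alpha'|=p+1$, and a function $q$ on $\mathbb R^2\times\mathbb R^2$ by
\[
\operatorname{mean}(\nabla\psi_P\cdot\nabla\psi_{P'})=\sum Q_{\alpha\alpha'}\,\partial^\alpha P\,\partial^{\alpha'}P',\qquad q(d,d')=\sum Q_{\alpha\alpha'}\,d^\alpha(d')^{\alpha'} .
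\]
The mean is unchanged if $\psi_{P'}$ is replaced by $P'-\Pi P'$. On the scaled mesh $tT_*$ it is multiplied by $t^{2p}$. We have $q(d,d)>0$ for $d\ne0$, since $\psi_P$ is not constant when $P=(d\cdot\bx)^{p+1}$. For a smooth function $\mu$, put
\[
\cH_\mu U=(-1)^{p+1}h^{2p}\sum Q_{\alpha\alpha'}\,\partial^{\alpha'}(\mu\,\partial^\alpha U),\qquad\cL_\mu=-\Delta-k^2+\cH_\mu .
\]
Let $\gamma_0=1/(100p)$ and $\Lambda=k^{\gamma_0}$. We call a smooth function $U$ \emph{tame} if $|\partial^\alpha U|\lesssim\Lambda k^{|\alpha|}$ for $|\alpha|\le2p+2$.

\subsection{Construction of the mesh}\label{sec:construction}

Let $\mu$ be tame, with values in $[\frac14,1]$. Start from the square grid of spacing $h/3$. For each side of $\Omega$, and for $\Gamma_\delta$, move the nearest parallel grid line onto it. Cut all grid rectangles along diagonals as in $T_*$.

Let $\ell_1=h\tau^{-3/5}$, and let $\ell_2\sim h\tau^{-4/5}$ be a multiple of $h/3$. Note that
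\begin{equation}\label{eq:scales}
k\ell_2\sim\ell_1/\ell_2\sim h/(k\ell_1^2)=\tau^{1/5}.
\end{equation}
Group the squares of the original grid into squares of side $\ell_2$. Those lying in $\Omega$ at distance at least $h$ from $\partial\Omega\cup\Gamma_\delta$ are called \emph{cells}. Divide each cell by a horizontal grid line into two \emph{patches}, possibly empty. Put $\mu_h=4^{-p}$ on the lower patch and $\mu_h=1$ on the upper one. Choose the line so that the mean of $\mu_h$ over the cell is $\mu(\bx_c)+O(h/\ell_2)$, where $\bx_c$ is the centre of the cell.

Now insert every edge midpoint that lies in the interior of a lower patch. Cut a triangle with $j$ inserted midpoints into $j+1$ triangles, by joining the midpoints if $j=3$. Each piece has at least a quarter of the area of its parent, and so has inradius greater than $h/50$. The resulting mesh $T^h(\mu)$ belongs to $\sM(h)$. At distance at least $h$ from the boundary of a patch, it coincides with $\frac h2T_*$ in lower patches and with $hT_*$ in upper ones.

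\begin{lemma}\label{lem:hom}
If $U$ is tame then, on the mesh $T^h(\mu)$,
\[
|b(EU,\phi)-(\cH_\mu U,\phi)|\lesssim k^{1-3\gamma_0}\|\phi\|_{p+2,1/w}\qquad\text{for all }\phi\in H^{p+2}(\Omega).
\]
\end{lemma}

\begin{proof}
For each patch take a cutoff $\chi$, supported in the patch at distance at least $2h$ from its boundary, equal to one at distance $\ge\ell_1$ from that boundary, and with $|\partial^\alpha\chi|\lesssim\ell_1^{-|\alpha|}$. Let $\Omega'$ be the union of the grid rectangles on which no cutoff is identically one. Since $w$ varies by a bounded factor on each cell, \eqref{eq:w} and \eqref{eq:scales} give $\int_{\Omega'}w^2\lesssim\ell_1/\ell_2+k\ell_2\lesssim\tau^{1/5}$. Thus
\begin{equation}\label{eq:L1}
\|v\|_{L^1(\Omega)}+\tau^{-1/10}\|v\|_{L^1(\Omega')}\lesssim\|v\|_{0,1/w},\qquad\|v\|_{L^1(\partial\Omega)}\lesssim k^{1/2}\|v\|_{1,1/w}.
\end{equation}

\emph{An approximation of $\cP_hU$.} For each patch, let $P$ be the Taylor polynomial of $U$ of degree $p+1$ at $\bx_c$. Let $\psi$ and $\pi$ be the functions $\psi_P$ and $\pi_P$ for the scaled periodic mesh of that patch. Put $U_h=\Pi(U+\sum\chi\pi)$, with the sum over all patches. The functions $\psi$, $\pi$ and $U-U_h$ are $O(\Lambda\tau^{p+1})$, and their gradients are $O(\Lambda k\tau^p)$. Outside $\Omega'$ we have $U-U_h-\psi=(1-\Pi)(U-P)$, whose gradient is $O(\Lambda k\tau^{p+1/5})$. With $\mathcal E=\Lambda k^2\tau^{p+1/10}$, it follows from \eqref{eq:L1} that
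\begin{equation}\label{eq:expansion}
b(U-U_h,v)=\sum\int\chi\nabla\psi\cdot\nabla v+O(\mathcal E\|v\|_{1,1/w})\qquad(v\in H^1(\Omega)).
\end{equation}
The same holds with the integrals restricted to $\Omega\setminus\Omega'$.

For $v_h\in V$, \eqref{eq:orth} and an integration by parts give
\[
\int\chi\nabla\psi\cdot\nabla v_h=\int\nabla\psi\cdot\nabla(1-\Pi)(\chi v_h)+\int\psi\,\nabla\cdot(v_h\nabla\chi).
\]
Both terms are $\lesssim\Lambda k\tau^p\int(h\ell_1^{-1}|\nabla v_h|+h\ell_1^{-2}|v_h|)$, with the integral taken over the patch. For the first, this follows by writing $(1-\Pi)(\chi v_h)=(1-\Pi)[(\chi-\chi_T)(v_h-v_T)+v_T\chi]$ on each triangle $T$, where $\chi_T$ and $v_T$ are mean values. By \eqref{eq:scales}, $|b(U-U_h,v_h)|\lesssim\mathcal E\|v_h\|_{1,1/w}$. Lemma \ref{lem:elliptic}(i) then yields $k^2\|\cP_hU-U_h\|_{1,w}\lesssim\mathcal E$.

\emph{The leading term.} We have $b(EU,\phi)=b(EU,\phi-\Pi\phi)$. By the last bound and \eqref{eq:expansion},
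\[
b(EU,\phi)=\int_{\Omega\setminus\Omega'}\nabla\psi\cdot\nabla(\phi-\Pi\phi)+O(\mathcal E\tau^p\|\phi\|_{p+1,1/w}).
\]
We measure the remaining errors in units of $\Lambda^2k^2\tau^{2p}\|\phi\|_{p+2,1/w}$. On each grid square, replace $\phi$ by a polynomial of degree $p+1$ whose derivatives of order $p+1$ are the means of those of $\phi$. By the interpolation and Poincar\'e inequalities this costs $O(\tau)$. By the definition of $Q$, the integral becomes
\[
h^{2p}\int_{\Omega\setminus\Omega'}\mu_h\sum Q_{\alpha\alpha'}\,\partial^\alpha U(\bx_c)\,\partial^{\alpha'}\phi .
\]
Adding parts of $\Omega'$ to the domain of integration costs $O(\tau^{1/10})$. On each whole cell, replacing $\mu_h$ by $\mu(\bx_c)$ costs $O(k\ell_2+h/\ell_2)$, by the Poincar\'e inequality for $\partial^{\alpha'}\phi$. Replacing $(\mu\,\partial^\alpha U)(\bx_c)$ by $\mu\,\partial^\alpha U$ costs $O(k\ell_2)$. We arrive at $h^{2p}\int_\Omega\mu\sum Q_{\alpha\alpha'}\partial^\alpha U\partial^{\alpha'}\phi$. Integration by parts turns this into $(\cH_\mu U,\phi)$, with boundary terms that cost $O(k^{-1/2})$ by \eqref{eq:L1}. Finally, $k^2\tau^{2p}\le k$ and $\tau^{1/10}+k^{-1/2}\lesssim k^{-5\gamma_0}$.
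\end{proof}

\begin{corollary}\label{cor:transfer}
Fix $0<\gamma\le\gamma_0$ and suppose that $C_1\eps_0^2\le2\gamma$. Let $U$ be tame, with impedance data $(\partial_n-\ri k)U$ equal to $g$ on $\Gamma^-$ and to zero on the other sides. If $\|\cL_\mu U\|_{0,w}\lesssim k^{1-2\gamma}$ then, on $T^h(\mu)$,
\[
\|\cI_\pm^hg-\imp_\pm U\|\lesssim k^{1-\gamma}.
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:compare} with $2k^2F=-(\Delta+k^2)U$. Put $2k^2H=\cH_\mu U$, so that $\|H\|_{0,w}\lesssim\Lambda^2/k$ and $\|F+H\|_{0,w}\lesssim k^{-1-2\gamma}$. Write
\[
K^pf=K^p(F+H)-(1-K)K^pH+e,\qquad e=K^pEU-K^{p+1}H .
\]
For $v\in L^2(\Omega)$ and $\phi=K^{p+1}v$ we have $2k^2(e,v)=b(EU,\phi)-(\cH_\mu U,\phi)$. Lemmas \ref{lem:hom} and \ref{lem:elliptic}(ii) give $\|e\|_{0,w}\lesssim k^{-1-3\gamma_0}$. Since $G(1-K)=K$, \eqref{eq:G} gives $\|GK^pf\|_{0,w}\lesssim\sigma^{-1/2}k^{-2\gamma}$.

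Next, $\|EU\|_{1,w}\lesssim\Lambda\tau^p$ and $\|f\|_{0,w}\lesssim\Lambda^2k^{-1/2}$. So the other terms of $\cR$ are $\lesssim\sigma^{-1/2}\Lambda^2k^{-1/(4p)}$. Hence $\cR\lesssim k^{-2\gamma}\sqrt{\log k}$, while $k^{\sigma/4}\lesssim k^{\gamma/2}$.
\end{proof}

\section{Proof of the lower bound via a cascade of beams}\label{sec:lower}

\subsection{Beams}

Let $J=\lfloor c_0\log k\rfloor$, where $c_0>0$ is a small constant chosen last. In bounds of the form $e^{CJ}$, the constant $C$ never depends on $c_0$. An \emph{amplitude} is a smooth function whose derivatives of each fixed order are $O(e^{CJ})$. A \emph{phase with direction $d$}, where $|d|=1$, is a real affine function $\phi$ with
\[
\nabla\phi=kd+O(1),\qquad d\cdot\nabla\phi=k-\tfrac14\eps\,q(d,d).
\]
Then $|\nabla\phi|^2=k^2-\frac12\eps k\,q(d,d)+O(1)$. Let $A,A'$ be amplitudes, and let $\phi'$ be real and affine with $\nabla\phi'=kd'+O(J)$ and $|d'|\lesssim J$. Since $h^{2p}k^{2p+2}=\eps k$, we have
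\begin{align}
\cL_{1/2}(Ae^{\ri\phi})&=-2\ri k\,(d\cdot\nabla A)\,e^{\ri\phi}+O(e^{CJ}),\label{eq:free}\\
\cH_{A'e^{\ri(\phi'-\phi)}}(Ae^{\ri\phi})&=\eps k\,q(d,d')\,AA'e^{\ri\phi'}+O(e^{CJ}).\label{eq:coupling}
\end{align}

We shall use the following \emph{boundary correction}. Suppose that, on some side, the impedance data of a function exceed the desired data by $g'$. Suppose that $g'$ vanishes near the corners and has $j$th derivatives $O(e^{CJ}k^j)$. Add the function $\mathrm{dist}\cdot\varphi(k\,\mathrm{dist})\,g'$, where $\mathrm{dist}$ is the distance to that side and $\varphi$ is a cutoff with $\varphi(0)=1$. This removes the discrepancy. Its derivatives of order $j$ are $O(e^{CJ}k^{j-1})$, and $\int w^2\lesssim1/k$ over its support. If $\mu=\frac12$ there, it contributes $O(e^{CJ}k^{1/2})$ to the norm $\|\cL_\mu\cdot\|_{0,w}$.

\subsection{The incident beam}

Let $e_2=(0,1)$. Fix $\theta\in(0,\pi/6)$ such that, with $t=\tan\theta$ and $d_0=(\cos\theta,\sin\theta)$,
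\[
2tL\le1/40,\qquad q(d_0,e_2)\ne0 .
\]
Arbitrarily small angles are allowed, because $q(d_0,e_2)$ is a trigonometric polynomial in $\theta$ that is positive at $\pi/2$. Put
\[
d_{-1}=(-\cos\theta,\sin\theta),\qquad R=\frac{\cos\theta-1}{\cos\theta+1},\qquad\xi_j=k\cos\theta-\frac{\eps\,q(d_j,d_j)}{4\cos\theta}\quad(j=0,-1).
\]
A \emph{profile} is a function $\beta\in C^\infty(\mathbb R)$, supported in $[0.05,0.95]$, whose derivatives of each order are $O(1)$. The corresponding beam, together with its reflection at $x=L$, is
\[
U_\beta=e^{\ri ky\sin\theta}\Big(\beta(y-tx)\,e^{\ri\xi_0x}+R\,\beta\big(y-t(2L-x)\big)\,e^{\ri\xi_0L+\ri\xi_{-1}(L-x)}\Big).
\]
Its two phases have directions $d_0$ and $d_{-1}$, its amplitudes are constant in those directions, and it vanishes near $y=0$ and $y=1$. Write $[\beta](y)=-\ri k(1+\cos\theta)e^{\ri ky\sin\theta}\beta(y)$. Up to $O(1)$, the impedance data of $U_\beta$ are $0$ at $x=L$ and $[\mathsf D\beta]$ on $\Gamma^-$, and $\imp_+U_\beta=[\mathsf S\beta]$. Here
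\begin{equation}\label{eq:DS}
\begin{aligned}
\mathsf D\beta(y)&=\beta(y)-R^2z_1\,\beta(y-2tL),\\
\mathsf S\beta(y)&=Rz_2\,\beta(y-t\delta)+Rz_3\,\beta\big(y-t(2L-\delta)\big),
\end{aligned}
\end{equation}
where $z_1,z_2,z_3$ have modulus one and do not depend on $\beta$.

\begin{proposition}\label{prop:beams}
There exist $\gamma,c>0$ such that the following hold if $\eps_0$ is small enough. Let $\beta$ be a profile, and put $\mathcal D_\pm(\mu)=k^{-1}\|\cI^h_\pm[\mathsf D\beta]-\imp_\pm U_\beta\|$, computed on the mesh $T^h(\mu)$.

(i) Let $\mu$ be tame, with values in $[\frac14,1]$, and equal to $\frac12$ near all heights $y$ met by the support of $U_\beta$. Then $\mathcal D_\pm(\mu)\lesssim k^{-\gamma}$.

(ii) Suppose that $\beta(y)=z_0e^{sy}$ on $[0.2,0.8]$, with $z_0,s\in\mathbb C$, $|z_0|\sim1$ and $|s|\lesssim1$. Then there is a tame $\mu:\mathbb R^2\to[\frac14,\frac34]$, equal to $\frac12$ for $y\notin[0.3,0.7]$, such that
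\[
\mathcal D_\pm(\mu)+k^{-\gamma}\gtrsim\big(k^{c\eps^2}-1\big)^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}, assuming Proposition \ref{prop:beams}]
Fix a profile equal to one on $[0.2,0.8]$, and let $g=[\mathsf D\beta]$, so that $\|g\|\lesssim k$. Consider $T^h(\frac12)$ and the mesh given by (ii). The two resulting functions $\cI_\pm^hg$ differ in norm by at least $ck(k^{c\eps^2}-1)^{1/2}-Ck^{1-\gamma}$. One of them is at least half this distance from $\cI_\pm g$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:beams}}

Part (i) follows from \eqref{eq:free}, a boundary correction and Corollary \ref{cor:transfer}, for any fixed $\gamma\le\gamma_0$. We prove (ii) in five steps.

Write $U_\beta=A_0^\circ e^{\ri\phi_0}+A_{-1}e^{\ri\phi_{-1}}$, including the term $\arg z_0+(y-tx)\Im s$ in $\phi_0$. Then $\phi_0$ is still a phase with direction $d_0$. The amplitude $A_0^\circ$ is positive and $\sim1$ where $0.2\le y-tx\le0.8$.

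\paragraph{Step 1: the geometry.} Let $M$ and $C_2$ be large constants and $c_1\le1$ a small one. Put
\[
N=\min\big(J,\lceil C_2\eps^{-2}\rceil\big),\qquad m=\lfloor J/N\rfloor,\qquad\rho_\nu=c_1\eps\,2^{\nu-1},\qquad\vartheta_l=M^{-J-l}.
\]
The beams are grouped into generations $B_0=\{0\}$ and $B_\nu=\{(\nu-1)N+1,\dots,\nu N\}$ for $1\le\nu\le m$. All other $B_\nu$ are empty. Let $y_\nu=\frac13$ for odd $\nu$ and $y_\nu=\frac23$ for even $\nu$. For $l\in B_\nu$ with $\nu\ge1$, set
\[
d_l=(-1)^{\nu+1}(\sin\vartheta_l,\cos\vartheta_l),\qquad s_l(\bx)=y-(x-\delta)\cot\vartheta_l,
\]
and let $\phi_l$ be a phase with direction $d_l$. The line through $\bx$ with direction $d_l$ meets $x=\delta$ at height $s_l(\bx)$.

Fix $\chi\in C_c^\infty(-\frac1{10},\frac1{10})$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac1{20},\frac1{20}]$. Fix a smooth nondecreasing function $\zeta$, equal to $0$ below $-\frac1{40}$ and to $1$ above $\frac1{40}$. Define
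\begin{gather*}
A_l^\circ=\rho_\nu\,\chi(s_l-y_{\nu+1})\,\zeta\big((-1)^{\nu+1}(y-y_\nu)\big),\\
Z_l=\big\{|s_l-y_{\nu+1}|\le\tfrac1{10},\ |y-y_\nu|\le\tfrac1{40}\big\}.
\end{gather*}
Thus beam $l$ is created in $Z_l$ and crosses $\Gamma_\delta$ near height $y_{\nu+1}$. The function $d_l\cdot\nabla A_l^\circ$ is nonnegative, $O(\rho_\nu)$, and supported in $Z_l$.

On $Z_l$ we have $\frac5{24}\le|x-\delta|\cot\vartheta_l\le\frac{11}{24}$. So, for large $M$, the sets $Z_l$ are disjoint. If $\nu\ge2$, $i\in B_{\nu-1}$ and $l\in B_\nu$, then $|s_i-y_\nu|\le\frac1{40}+\frac1M<\frac1{20}$ on $Z_l$. Therefore
\begin{equation}\label{eq:plateau}
A_i^\circ=\rho_{\nu-1}\quad\text{near the shadow }Z_l+[0,\infty)d_i .
\end{equation}
Likewise, $A_0^\circ$ is positive and $\sim1$ near $Z_l+[0,\infty)d_0$ for $l\in B_1$.

\paragraph{Step 2: the amplitudes.} A real coefficient $\mu$ conserves energy, so each generation must lose what the next one gains. For $i\in B_{\nu-1}$, put
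\[
Y_i(\bx)=\frac1{|B_{\nu-1}|}\sum_{l\in B_\nu}\int_0^\infty\big(d_l\cdot\nabla(A_l^\circ)^2\big)(\bx-\lambda d_i)\,d\lambda .
\]
This is supported in the shadows just described, and it vanishes for $i\in B_m$. For $i\ge1$, a line with direction $d_i$ meets $Z_l$ in a segment of length $\lesssim\vartheta_l/\vartheta_i$. Hence $0\le Y_i\le C\rho_{\nu-1}^2/M$, with $C$ absolute. Similarly, $0\le Y_0\lesssim\vartheta_1$.

For large $M$ and $k$ we can therefore define amplitudes by
\[
A_i=\big((A_i^\circ)^2-Y_i\big)^{1/2}\ \text{ on the shadows},\qquad A_i=A_i^\circ\ \text{ elsewhere}.
\]
They satisfy $A_i\ge A_i^\circ/2$ on the shadows. Also $A_l=A_l^\circ$ on $Z_l$, since $Y_l$ is supported further along beam $l$. For $i\in B_{\nu-1}$ and $l\in B_\nu$, let
\[
\Theta_{il}=\frac{d_l\cdot\nabla A_l^\circ}{|B_{\nu-1}|\,A_i}\ \text{ on }Z_l,\qquad\Theta_{il}=0\ \text{ elsewhere}.
\]
On the shadows $2A_i\,d_i\cdot\nabla A_i=-d_i\cdot\nabla Y_i$. This gives the exact transport equations
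\begin{equation}\label{eq:transport}
d_j\cdot\nabla A_j=\sum_{i\in B_{\nu-1}}\Theta_{ij}A_i-\sum_{l\in B_{\nu+1}}\Theta_{jl}A_l\qquad(j\in B_\nu,\ 0\le\nu\le m).
\end{equation}

\paragraph{Step 3: the gratings.} For $i\in B_{\nu-1}$ and $l\in B_\nu$ we have $|q(d_i,d_l)|\sim1$. Indeed, $d_l=\pm e_2+o(1)$, and both $q(e_2,e_2)$ and $q(d_0,e_2)$ are nonzero. Put $\mu=\frac12+W$, where
\[
W=\frac18\sum_{\nu=1}^m\sum_{l\in B_\nu}\Im\prod_{i\in B_{\nu-1}}\big(1+8\ri\,c_{il}\sin(\phi_i-\phi_l)\big),\qquad c_{il}=\frac{4\Theta_{il}}{\eps\,q(d_i,d_l)}.
\]
The $c_{il}$ are real, and the $l$th term is supported in $Z_l$. Its modulus is at most $\frac18\exp(32\sum_ic_{il}^2)$. For $\nu=1$ we have $|c_{0l}|\lesssim\rho_1/\eps=c_1$. If $\nu\ge2$ occurs, then $N\ge C_2\eps^{-2}$, and $|\Theta_{il}|\lesssim1/N$ by \eqref{eq:plateau}. In that case
\[
\sum_ic_{il}^2\lesssim(N\eps^2)^{-1}\le C_2^{-1}.
\]
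We fix $c_1$ and $C_2$ so that $|W|\le\frac14$. The factor $1/\eps$ in $c_{il}$ is always offset by $\rho_1$ or by $1/N$, so the $c_{il}$ are amplitudes.

Let $U^*=\sum_{j=-1}^{mN}A_je^{\ri\phi_j}$, and expand $W$ in exponentials. By \eqref{eq:coupling}, $\cH_WU^*$ is, up to $O(e^{CJ})$, a sum of at most $e^{CJ}$ terms $kAe^{\ri\Phi}$. In each term $A$ is an amplitude supported in some $Z_l$, with $l\in B_\nu$, and
\begin{equation}\label{eq:Phi}
\Phi=\phi_j+\sum_{i\in I}\varsigma_i(\phi_i-\phi_l),\qquad I\subset B_{\nu-1},\quad|I|\text{ odd},\quad\varsigma_i=\pm1 .
\end{equation}
Call a term \emph{resonant} if $I=\{i\}$ and $(j,\varsigma_i)$ is $(i,-1)$ or $(l,1)$. These two terms are
\[
2\ri k\,\Theta_{il}A_ie^{\ri\phi_l}\qquad\text{and}\qquad-2\ri k\,\Theta_{il}A_le^{\ri\phi_i}.
\]
By \eqref{eq:free} and \eqref{eq:transport}, the resonant terms cancel $\cL_{1/2}U^*$ up to $O(e^{CJ})$.

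\paragraph{Step 4: the other terms.} In \eqref{eq:Phi} we have $\nabla\Phi=kd+O(J)$, where $d=d_j+\sum_{i\in I}\varsigma_i(d_i-d_l)$. We claim that every nonresonant term satisfies
\begin{equation}\label{eq:gap}
\big||d|^2-1\big|\gtrsim\vartheta_J^2=M^{-4J}.
\end{equation}
Note that $J\vartheta_1=o(1)$. There are four cases.

\emph{(a) $\nu=1$ and $j\le0$.} Up to $o(1)$, $d$ is $2d_0-e_2$, $(0,2\sin\theta-1)$ or $(-2\cos\theta,1)$. None of these is a unit vector.

\emph{(b) $\nu=1$ and $j\ge1$.} Here $\varsigma_0d=d_0-d_l+\varsigma_0d_j$. If $\varsigma_0d_j$ points downwards, this is $d_0-2e_2+o(1)$, and $|d_0-2e_2|>\frac32$. Otherwise $j\ne l$, since the term is nonresonant, and $|d|^2-1=2\cos\theta\,(\vartheta_j-\vartheta_l)(1+o(1))$.

\emph{(c) $\nu\ge2$ and $j\le0$.} Here $d=d_j\pm2(\sum\varsigma_i)e_2+o(1)$ and $\sum\varsigma_i$ is odd. So $|d|\ge\frac32-o(1)$.

\emph{(d) $\nu\ge2$ and $j\ge1$.} Write $d=\sum_an_a(\sin\vartheta_a,\cos\vartheta_a)$, with integers $n_a$ satisfying $\sum n_a=\pm1\pm2\sum\varsigma_i$. If $|\sum n_a|\ge3$, then $|d|>2$. Otherwise $|\sum\varsigma_i|=1$, so all $|n_a|\le2$, and after changing the sign of $d$ we may assume that $\sum n_a=1$.

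The sum $\sum\varsigma_i(d_i-d_l)$ has $|I|+1$ nonzero coefficients, and adding $d_j$ cancels at most one. Only in the resonant case is a single coefficient left. So let $a<a'$ be the first two indices with nonzero coefficients. Taylor expansion gives, with absolute constants,
\[
|d|^2-1=\begin{cases}\big(n_a^2-n_a+O(1/M)\big)\,\vartheta_a^2&\text{if }n_a\ne1,\\[2pt]\big(2n_{a'}+O(1/M)\big)\,\vartheta_a\vartheta_{a'}&\text{if }n_a=1.\end{cases}
\]
In the second line we used that the coefficients after $n_a$ sum to zero, so that they contribute $O(\vartheta_{a'}^2)$ to the vertical component. We now fix $M$ large enough for this and for Steps 1 and 2. This proves \eqref{eq:gap}.

For small $c_0$, \eqref{eq:gap} gives $\big||\nabla\Phi|^2-k^2\big|\gtrsim k^2e^{-CJ}$. For each nonresonant term $kAe^{\ri\Phi}$, add to $U^*$ the function
\[
-k\big(|\nabla\Phi|^2-k^2\big)^{-1}Ae^{\ri\Phi}.
\]
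This is $k^{-1}e^{\ri\Phi}$ times an amplitude supported in $Z_l$, and its image under $\cL_\mu$ is $-kAe^{\ri\Phi}+O(e^{CJ})$. The corrected function $U^{**}$ therefore satisfies $\cL_\mu U^{**}=O(e^{CJ})$.

\paragraph{Step 5: boundary conditions and conclusion.} We modify $U^{**}$ in three ways, all away from the support of $W$.

First, multiply $A_0-A_0^\circ=O(\vartheta_1)$ by a cutoff that equals one for $x\le(\delta+L)/2$ and vanishes near $x=L$. By \eqref{eq:free}, this adds $O(k\vartheta_1+e^{CJ})$ to the residual.

Second, each beam $l\ge1$ meets $\partial\Omega$ on just one horizontal side, within $O(\vartheta_1)$ of $\Gamma_\delta$. Let $\bx^*$ be the mirror image of $\bx$ in that side. Add the reflected beam
\[
\frac{\cos\vartheta_l-1}{\cos\vartheta_l+1}\,A_l(\bx^*)\,e^{\ri\phi_l(\bx^*)},
\]
multiplied by a cutoff in $y$ that equals one near the side and vanishes at distance $\frac1{10}$ from it. This reduces the impedance data of beam $l$ to $O(e^{CJ})$. The function $A_l(\bx^*)$ is constant along the reflected rays and at most $2^J$. So the added residual is $O(k\vartheta_1^22^J+e^{CJ})$.

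Third, apply the boundary correction on each side. The resulting function $U$ has impedance data exactly $[\mathsf D\beta]$ on $\Gamma^-$ and zero elsewhere, and
\[
\|\cL_\mu U\|_{0,w}\lesssim kJ2^J\vartheta_1+e^{CJ}k^{1/2}.
\]
Choose $c_0$ so small that $2^J$ and all the factors $e^{CJ}$ in this proof are at most $\Lambda$, and put $\gamma=\frac12c_0\log2$. Then $U$ and $\mu$ are tame. Since $M\ge8$, we have $J2^J\vartheta_1\le2^{-J}\sim k^{-2\gamma}$. Corollary \ref{cor:transfer} gives $\|\cI_\pm^h[\mathsf D\beta]-\imp_\pm U\|\lesssim k^{1-\gamma}$. Moreover,
\[
\imp_\pm(U-U_\beta)=-\ri k\sum_{l=1}^{mN}A_le^{\ri\phi_l}+O(k^{1-2\gamma})\qquad\text{on }\Gamma_\delta .
\]
These amplitudes have compact support in $\Gamma_\delta$, and $|\partial_y(\phi_l-\phi_{l'})|\gtrsim k\vartheta_J^2$ for $l\ne l'$. One integration by parts shows that the cross terms in the squared norm of the sum total $O(e^{CJ}/k)$. For $l\in B_m$ we have $A_l=\rho_m$ on a segment of $\Gamma_\delta$ of length $\frac1{10}$. Hence
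\[
\mathcal D_\pm(\mu)+k^{-\gamma}\gtrsim N^{1/2}\rho_m .
\]
If $N=J$, then $m=1$ and $\eps^2\log k\lesssim1$, so $N\rho_m^2\sim\eps^2\log k\gtrsim k^{c\eps^2}-1$. Otherwise $N\sim\eps^{-2}$, and $N\rho_m^2\gtrsim4^{J/N}\ge k^{c\eps^2}$ for small $c$. This completes the proof. \qed

\medskip
The new beams have total amplitude at most $J2^J$ and occupy a strip of width $O(M^{-J})$. Their $L^2(\Omega)$ norm therefore tends to zero, which is why error estimates in volume norms do not detect them.

\section{Consequences for the ORAS iteration}\label{sec:oras}

\begin{proof}[Proof of Theorem \ref{thm:oras}]
All constants may now depend on $n$.

(i) By Lemma \ref{lem:trace} and \eqref{eq:upper}, $\|\bcI\|\lesssim1$ and $\|\bcI^h\|\lesssim k^{C\eps^2}$. The identity
\[
(\bcI^h)^n-\bcI^n=\sum_{j=0}^{n-1}(\bcI^h)^j(\bcI^h-\bcI)\bcI^{n-1-j}
\]
shows that $\|(\bcI^h)^n-\bcI^n\|$ satisfies \eqref{eq:upper} with a larger constant in the exponent. Now use \eqref{eq:TI} and the two inequalities after \eqref{eq:upper}.

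(ii) Take the strips to be $\Omega$ and $(\delta-L',\delta)\times(0,1)$, with $L'>\delta$. The reflection $x\mapsto\delta-x$ puts the second strip in the form of $\Omega$, with length $L'$. By \eqref{eq:TI}, $\|\bcT_h^n\|\ge\|\cI_n^h\cdots\cI_1^h\|$, where the $\cI_j^h$ are alternately the maps $\cI_+^h$ of the two strips and $\cI_n^h$ belongs to $\Omega$.

Carry out the construction of \S\ref{sec:construction} on the union of the strips, treating both interior sides like $\Gamma_\delta$. The proofs of \S\S\ref{sec:mesh}--\ref{sec:lower} apply to the restriction of this mesh to either strip. In the reflected strip $T_*$ is replaced by a translate of its mirror image, which affects \eqref{eq:DS} only through $z_1,z_2,z_3$. Use the same angle $\theta$ in both strips, with $2nt\max(L,L')\le1/40$. Let $L_j$ be the length of the strip used in step $j$, and let $\mathsf D_j,\mathsf S_j$ be its operators \eqref{eq:DS}. These are combinations of translations, so they all commute.

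Choose $s\in\mathbb C$ with $\mathsf D_ne^{sy}=0$ and $|\Im s|\le\pi/(2tL)$. Then $\Re s=(tL)^{-1}\log|R|$ is a fixed nonzero number. Let $\beta=\chi_0e^{sy}$, where $\chi_0\in C_c^\infty(0.05,0.9)$ equals one on $[0.1,0.85]$. Define the profiles
\[
\beta_j=\mathsf S_1\cdots\mathsf S_{j-1}\,\mathsf D_{j+1}\cdots\mathsf D_n\,\beta\qquad(1\le j\le n),
\]
so that $\mathsf S_j\beta_j=\mathsf D_{j+1}\beta_{j+1}$ for $j<n$.

The operator $\mathsf S_j$ multiplies $e^{sy}$ by a number of modulus at least
\[
|R|\,\big|e^{-t\delta\Re s}-e^{-t(2L_j-\delta)\Re s}\big|\gtrsim1 .
\]
So $\beta_n=z_0e^{sy}$ on $[0.2,0.8]$, with $|z_0|\sim1$. Take $\mu$ from Proposition \ref{prop:beams}(ii) for $\beta_n$, and use the mesh $T^h(\mu)$. Since $\|\imp_+U_{\beta_n}\|\lesssim k$, we have, after decreasing $c$,
\[
\|\cI_n^h[\mathsf D_n\beta_n]\|\ge k\big(ck^{c\eps^2}-C\big).
\]

For $j<n$, the profile $\beta_j$ contains the factor $\mathsf D_n$, which annihilates $e^{sy}$. The corresponding beams therefore vanish for $0.125<y<0.85$ and miss the gratings. Proposition \ref{prop:beams}(i) gives
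\[
\big\|\cI_j^h[\mathsf D_j\beta_j]-[\mathsf D_{j+1}\beta_{j+1}]\big\|\lesssim k^{1-\gamma}\qquad(j<n).
\]
The later steps amplify each of these errors by $O(k^{Cn\eps^2})$, which is $O(k^\gamma)$ if $\eps_0$ is small enough. Hence
\[
\big\|\cI_n^h\cdots\cI_1^h[\mathsf D_1\beta_1]\big\|\ge k\big(ck^{c\eps^2}-C\big).
\]
Since $\|[\mathsf D_1\beta_1]\|\lesssim k$, this proves (ii).
\end{proof}

\end{document}
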